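# Collaborative Linear Regression from Local Coefficients Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose $m$ agents regress the same response on different subsets of $d$ features and report only their fitted coefficients. General methods for combining such reports require the feature covariance or a reference sample. We show that neither is needed. Our estimator MERGE regresses each reported coefficient on the others and solves the resulting linear system. For Gaussian data it recovers the full regression and all of its sub-regressions, whatever the unknown covariance, provided enough agents share each pair of features. No two agents need have the same view. For balanced views its rate is minimax optimal up to logarithmic factors. When local samples are comparable in size to local models, no other one-round message of the same length does better. Without Gaussianity, MERGE is root-$n$ consistent for almost every instance. In the worst case, the regressions on at most $k$ features determine the full one at the same exponential rate as $k$ steps of conjugate gradients, in every dimension.

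## 1 Introduction

Several laboratories, hospitals or sensors predict the same outcome, and each measures its own set of features. Each fits a linear model and releases the coefficients. We would like the model that uses all the features, although nobody has observed them together. Averaging fails because each local model has its own omitted-variable bias.

Cheng, Cheng and Duchi [4] remove these biases with their algorithm COLLAB and prove it asymptotically optimal among estimators that see the local models and the feature covariance. The covariance is essential to their method. Each agent is assumed to know its block of that matrix and must transmit it, so an agent with $k$ features sends order $k^2$ numbers. Published or deployed models often come with no such matrix. Can the biases be removed when the coefficients are all we have?

They can. Every local model that uses feature $j$ satisfies the $j$th normal equation of the full regression. These models therefore lie on a common hyperplane, and the $d$ hyperplanes meet at the full model. Fitting a hyperplane to noisy points is normally an errors-in-variables problem, and the noiseless points may fail to span it. For Gaussian data both difficulties disappear. The regression of one fitted coefficient on the others is exactly well specified, with the same regression function for every agent, and sampling noise fills in the missing directions.

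**Contributions.**

1. We give a closed-form, one-round estimator that uses only local coefficients. Under a rank condition on the views, it is asymptotically normal for almost every instance and any distribution with four moments (Theorem 3.1).
2. For Gaussian data we prove a finite-sample bound with no genericity assumption, for arbitrary views in which each pair of features is shared often enough (Theorem 3.3). This is our main result. For example, $\tilde O(d)$ agents suffice when each sees a random half of the features.
3. We determine how well regressions on at most $k$ features can determine the full one without distributional assumptions (Theorem 3.4).
4. We prove lower bounds for coefficients and for arbitrary one-round messages (Section 5). They also show that, when the covariance is unknown, quadratic communication is necessary to match pooled data in one round.

### 1.1 Related Work

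**Combining regressions.** Synthesizing slopes from studies with different covariates is a long-standing problem in meta-analysis [2]. Kundu, Tang and Chatterjee [9] solve it given a reference sample of all the covariates. Closest to our goal, Yoneoka and Henmi [16] recover up to three covariate correlations from summary statistics. Plain averages of sub-regressions behave like ridge regression [11]. We know of no earlier general guarantee from coefficients alone.

Our starting point is classical. The relation between nested regressions goes back at least to Cochran [5], and the geometry of restricted least squares estimates is studied in [10]. Regressing each coordinate on the others is the pseudo-likelihood idea of Besag [3], used for graph selection in [14]. We apply it to fitted models in place of observations.

**Missing data and distributed learning.** Regression from raw incomplete records is studied in [13] and, for blockwise patterns, by Risebrow and Berrett [15]. Communication lower bounds for estimation appear in [17]. Ours uses the Fisher information method of [1] with the van Trees argument [7].

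## 2 Mathematical model

Let $(x,y)\in\mathbb R^d\times\mathbb R$, $d\ge2$, have mean zero and covariance $\Omega\succ0$. Put $\Sigma=\mathbb E xx^\top$ and $b=\mathbb E xy$. For $S\subseteq[d]$, let $\beta_S\in\mathbb R^d$ equal $\Sigma_S^{-1}b_S$ on $S$ and zero elsewhere, where $\Sigma_S$ is the principal submatrix. The full model is $\theta=\beta_{[d]}$.

Agent $i\in[m]$ has a nonempty view $S_i$ and $n$ samples of $(x_{S_i},y)$. All samples are independent. The agent reports its least squares fit $\hat\beta_i$, padded with zeros, which estimates $\beta_i=\beta_{S_i}$. The server knows only the views and the reports.

Let $k=\max_i|S_i|$ and $I_j=\{i:j\in S_i\}$. The subscript $-j$ deletes coordinate $j$. The *scatter matrix* of vectors $z_i$ with average $\bar z$ is $\sum_i(z_i-\bar z)(z_i-\bar z)^\top$. Let $G_j$ be the scatter matrix of $(\beta_{i,-j})_{i\in I_j}$. Our bounds involve the *coverage* and the *diversity*,
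$$\mu=\min_{j\ne l}|I_j\cap I_l|,\qquad \Lambda=\min_j\lambda_{\min}(G_j).$$
Positive coverage is needed even with raw data. If nobody sees both $j$ and $l$, perturbing $\Sigma_{jl}$ changes no agent's Gaussian distribution, but it changes $\theta$ unless $\theta_j=\theta_l=0$.

Let $\mathcal G_\kappa$ be the class of Gaussian laws with $I/\kappa\preceq\Omega\preceq I$. In this class $\|\beta_S\|^2\le\kappa$ for all $S$. We write $c,C$ for universal positive constants and $K$ for quantities of the form $C\kappa^C$. They may change between occurrences, and $C,K$ are sufficiently large when they appear in hypotheses.

**Objectives.** We want to estimate $\theta$, and more generally any $\beta_S$. We use squared Euclidean error. On $\mathcal G_\kappa$ it is within a factor $\kappa$ of the excess prediction error $(\hat\theta-\theta)^\top\Sigma(\hat\theta-\theta)$.

## 3 Our approach

### 3.1 General approach

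Define the affine functions
$$f_j(a)=\frac{b_j-\sum_{l\ne j}\Sigma_{jl}a_l}{\Sigma_{jj}},\qquad j\in[d].$$
The normal equations say that
$$(\beta_S)_j=f_j(\beta_S)\quad\text{whenever }j\in S.\tag{1}$$
Since $f_j$ does not depend on $S$, all agents in $I_j$ can be used to learn it.

> **Algorithm MERGE**
>
> 1. Each agent sends $\hat\beta_i$.
> 2. For each $j$, the server regresses $\hat\beta_{ij}$ on an intercept and $\hat\beta_{i,-j}$, using the agents $i\in I_j$ as observations. Call the fitted function $\hat f_j$.
> 3. For a requested set $S$, the server returns the vector $\hat\theta^S$ supported on $S$ that solves $a_j=\hat f_j(a)$ for all $j\in S$.

We write $\hat\theta=\hat\theta^{[d]}$. If one of the linear systems is singular, the output is zero. The proofs for this section are in Appendix A.

**Theorem 3.1.** *Let $(x,y)$ have finite fourth moments, and fix the views.*

*(i) If $\Lambda>0$, then MERGE applied to the population coefficients returns $\theta$ exactly. Applied to the fitted coefficients, it satisfies*
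$$\sqrt n(\hat\theta-\theta)\ \xrightarrow{d}\ \mathsf N\Big(0,\ \Sigma^{-1}\Big(\sum_i\operatorname{diag}(w_i)\,Q_i\operatorname{diag}(w_i)\Big)\Sigma^{-1}\Big).$$
*Here $Q_i=\mathbb E[xx^\top(y-x^\top\beta_i)^2]$. For each $j$, the weights $(w_{ij})_{i}$ are the minimum-norm solution, supported on $I_j$, of $\sum_iw_{ij}=1$ and $\sum_iw_{ij}\beta_i=\theta$.*

*(ii) Suppose that for every $j$ the indicator vectors $\{\mathbf 1_{S_i}:i\in I_j\}$ span $\mathbb R^d$. Then $\Lambda>0$ for Lebesgue-almost every $(\Sigma,\theta)$. For $m\ge8d$ independent uniformly random subsets, this condition holds with probability at least $1-de^{-d/4}$.*

The linear model need not be correct here. The exceptional instances do matter, however. For example, $\Lambda=0$ when $\Sigma$ is diagonal and $\theta$ has a zero entry. We next remove this restriction.

### 3.2 MERGE in the Gaussian setting

**Lemma 3.2.** *Let $(x,y)$ be Gaussian and $n\ge k$, and put $R_i=\operatorname{Var}(y\mid x_{S_i})$. On the coordinates in $S_i$,*
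$$\hat\beta_i\overset{d}{=}\beta_i+\tau_i\Sigma_{S_i}^{-1/2}g_i,\qquad \tau_i^2=R_i/\chi^2_{n-|S_i|+1},$$
*where $g_i$ is standard normal and independent of $\tau_i$. Given $\tau_i$, for every $j\in S_i$,*
$$\hat\beta_{ij}=f_j(\hat\beta_i)+\varepsilon_{ij},\qquad \varepsilon_{ij}\sim\mathsf N(0,\tau_i^2/\Sigma_{jj})\ \text{ independent of }\hat\beta_{i,-j}.$$

Thus Step 2 is a correctly specified regression at every sample size. The noise in its regressors causes no bias and improves the conditioning.

For the regime with the fewest agents we also use *split* MERGE. Divide the agents into $T=\lceil2\kappa^2\log m\rceil$ groups, each with coverage at least $\mu/(2T)$. Fit $\hat f^{(t)}$ on group $t$ and return $a_T$, where
$$a_0=0,\qquad a_t=a_{t-1}+\kappa^{-1}\big(\hat f^{(t)}(a_{t-1})-a_{t-1}\big).$$
To bound expectations, we project all outputs onto the ball of radius $\sqrt\kappa$.

**Theorem 3.3.** *Let the data follow any law in $\mathcal G_\kappa$, let $n\ge2k+C\log m$, and put $\bar d=d+\log(mn)$.*

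*(i) If $\mu\ge K\bar d$ and $\mu+n\Lambda\ge Kd\bar d$, then for every $S\subseteq[d]$, MERGE satisfies*
$$\mathbb E\|\hat\theta^S-\beta_S\|^2\le\frac{K|S|}{\mu+n\Lambda}.$$

*(ii) If $\mu\ge K\bar d\log m$, then a suitable division into groups exists, and split MERGE satisfies*
$$\mathbb E\|\hat\theta-\theta\|^2\le\frac{Kd\log m}{\mu}.$$

For random halves of the features, $\mu\asymp m$. Part (i) then gives order $d/m$ for every instance. If also $\Sigma\propto I$ and the entries of $\theta$ have magnitude of order $d^{-1/2}$, then $\Lambda\asymp m/d$ and the bound improves to order $d^2/(mn)$. The estimator does not need to know which case holds.

### 3.3 Worst-case instances without Gaussianity

Theorem 3.3 extracts information from the shape of the sampling noise. Suppose instead that we know only that the reports are accurate. Specifically, we receive $\tilde\beta_S$ with $\|\tilde\beta_S-\beta_S\|\le\delta$ for all $|S|\le k$. We fit the hyperplanes jointly by finding a symmetric $\Sigma'$ and a vector $b'$ with
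$$I/\kappa\preceq\Sigma'\preceq I,\qquad |(\Sigma'\tilde\beta_S-b')_j|\le\delta\quad\text{for all }j\in S,\ |S|\le k.\tag{2}$$
This is a convex feasibility problem.

**Theorem 3.4.** *Let $2\le k<d$, $\kappa\ge2$ and $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Consider instances with $I/\kappa\preceq\Sigma\preceq I$ and $\theta^\top\Sigma\theta\le1$.*

*(i) Problem (2) is feasible, and every solution satisfies*
$$\|(\Sigma')^{-1}b'-\theta\|\le Kk^2q^k+K(Cdk^2)^k\delta.$$

*(ii) There are two such instances with identical $\beta_S$ for all $|S|\le k$ whose full models are at distance at least $q^k/\kappa$.*

So exact regressions on $O(\sqrt\kappa\log(\kappa/\epsilon))$ features determine $\theta$ to accuracy $\epsilon$ in every dimension. The base $q$, familiar from conjugate gradients, cannot be improved.

## 4 Comparison with other methods

| Method | Covariance information | Numbers sent per agent | Guarantee for $\theta$ |
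|---|---|---|---|
| Averaging | none | $k$ | biased |
| COLLAB [4] | exact local covariances | $\Theta(k^2)$ | asymptotically efficient given $\Sigma$ and local models |
| Pooled moments | local sample covariances | $\Theta(k^2)$ | $d/(n\mu)$ |
| MERGE | none | $k$ | $d/(\mu+n\Lambda)$ |

*Table 1: Gaussian data, with factors $K$ omitted.*

**Pooled moments.** This is the natural baseline when $\Sigma$ is unknown. It estimates each entry of $\Sigma$ and $b$ by averaging over all samples that contain it. Each coordinate of $\hat\Sigma\theta-\hat b$ then has mean zero and variance at most $2(1+\|\theta\|^2)/(n\mu)$, and $\mathbb E\|\hat\Sigma-\Sigma\|_F^2\le2d^2/(n\mu)$. For $n\mu\ge Kd^2$, the squared error of $\hat\Sigma^{-1}\hat b$ is therefore at most $Kd/(n\mu)$ with probability $0.9$.

Comparing the last two rows, a fitted model is worth at least one raw observation, and more when the local models are diverse. The next section shows that in the worst case it is worth no more than one.

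## 5 Minimax Lower Bounds

Fix any views with $k<d$, and put
$$L=\left\lceil\frac{\log(md)}{\log(d/k)}\right\rceil.$$
Throughout this section assume $L\le d/2$, $\kappa\ge4(L+1)^2$ and $n\ge k$. If $k\le0.9d$, then $L=O(\log(md))$. If $k\le d^{1-c}$ and $m$ is polynomial in $d$, then $L$ is bounded. The proofs are in Appendix B.

### 5.1 Access only to coefficients

**Theorem 5.1.** *Every estimator based on $\hat\beta_1,\dots,\hat\beta_m$ satisfies*
$$\sup_{\mathcal G_\kappa}\mathbb E\|\hat\theta-\theta\|^2\ge\frac{c}{L^C}\min\Big\{1,\frac{d^3}{mk^2}\Big\}.$$

The bound does not decrease with $n$.

### 5.2 Access to arbitrary one-round messages

Now let each agent send $B\ge1$ bits, computed in any way from its own data and from shared or private randomness.

**Theorem 5.2.** *Every such protocol satisfies*
$$\sup_{\mathcal G_\kappa}\mathbb E\|\hat\theta-\theta\|^2\ge\frac{c}{L^C}\min\Big\{1,\frac{d^3}{mn\min\{B,k^2\}}\Big\}.$$

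Counting pairs gives $\mu\le mk^2/d^2$. Call the views *balanced* if $\mu\ge cmk^2/d^2$. Random $k$-subsets with $k\ge2$ are balanced with high probability once $mk^2/d^2\ge C\log d$.

**Corollary 5.3.** *Take balanced views and $\kappa=4(L+1)^2$, and assume the conditions of Theorem 3.3(ii). Up to factors polynomial in $L$ and $\log(mn)$:*

1. *The minimax risk from coefficients alone is $d/\mu$, and split MERGE attains it.*
2. *If $n=O(k+\log m)$, no one-round protocol with the same message length has smaller minimax risk.*
3. *Attaining the pooled rate $d/(n\mu)$ in one round requires $k^2$ bits per agent.*

## 6 Discussion and Future Work

**Limitations.** As in [4], all agents sample one population. Differences between populations would perturb (1), and we have not analyzed them. We have not optimized the powers of $\kappa$. For $n\gg k$, our bounds leave open how well the best one-round message of length $\tilde O(k)$ can do.

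**Non-linear models.** Suppose $x$ is Gaussian and $y$ depends on it only through $x^\top\theta$. Under the conditions of Li and Duan [12], local fits with convex losses converge to multiples of $\beta_S$, with $b=\Sigma\theta$. If all agents share feature 1, these limits lie on the hyperplanes $b_1(\Sigma a)_j=b_j(\Sigma a)_1$ for $j\in S$, and so does $\theta$. This suggests running MERGE on ratios of coefficients, for instance to combine logistic regressions. Its finite-sample theory is open.

## A Proofs for Section 3

Let $e_i=\hat\beta_i-\beta_i$. By (1), for $j\in S_i$,
$$\varepsilon_{ij}:=\hat\beta_{ij}-f_j(\hat\beta_i)=(\Sigma e_i)_j/\Sigma_{jj}.$$
Let $\bar z_j$ and $\hat G_j$ be the average and scatter matrix of $(\hat\beta_{i,-j})_{i\in I_j}$. When $\hat G_j\succ0$, the least squares formula gives
$$\hat f_j(a)-f_j(a)=\sum_{i\in I_j}\hat w_{ij}(a)\varepsilon_{ij},\qquad \hat w_{ij}(a)=\frac1{|I_j|}+(\hat\beta_{i,-j}-\bar z_j)^\top\hat G_j^{-1}(a_{-j}-\bar z_j).\tag{3}$$
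Let $D=\operatorname{diag}(\Sigma)$. The linear part of $a\mapsto a-f(a)$ is $A=D^{-1}\Sigma$. Let $\hat A$ be the linear part of $a\mapsto a-\hat f(a)$. When $\hat A_S$ is invertible, we have on $S$
$$\hat\theta^S-\beta_S=\hat A_S^{-1}\big(\hat f(\beta_S)-f(\beta_S)\big)_S.\tag{4}$$

### A.1 Proof of Theorem 3.1

(i) With population coefficients every $\varepsilon_{ij}$ vanishes, so $\hat f=f$ and the output is $\theta$.

With fitted coefficients, the central limit theorem for least squares shows that the independent vectors $\sqrt n(\Sigma e_i)_{S_i}$ converge to $\mathsf N(0,(Q_i)_{S_i})$. Since $\hat G_j\to G_j\succ0$ in probability, (3) gives $\hat w_{ij}(\theta)\to w_{ij}$ and $\hat A\to A$. The constraint on coordinate $j$ in the definition of $w_{ij}$ is automatic by (1). By (4),
$$\sqrt n(\hat\theta-\theta)=\Sigma^{-1}\sum_i\operatorname{diag}(w_i)\sqrt n\,\Sigma e_i+o_P(1),$$
which has the stated limit.

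(ii) Each $\det G_j$ is a rational function of $(\Sigma,\theta)$. At $\Sigma=I$ and $\theta=\mathbf 1$ we have $\beta_i=\mathbf 1_{S_i}$. Coordinate $j$ of these vectors equals one on $I_j$, so the spanning condition says exactly that $G_j\succ0$ there. Hence $\det G_j$ vanishes only on a null set.

For random views, fix $u\ne0$. With probability at least $1/4$, a new view contains $j$ and has $u^\top\mathbf 1_S\ne0$. So each agent raises the rank with probability at least $1/4$ until the rank is $d$. A Chernoff bound and a union bound over $j$ finish the proof. ∎

### A.2 Proof of Lemma 3.2

The residual $y-x^\top\beta_i$ is $\mathsf N(0,R_i)$ and independent of $x_{S_i}$. Given the local design matrix $X$, the error $e_i$ is therefore $\mathsf N(0,R_i(X^\top X)^{-1})$ on $S_i$. For fixed $u$, the standard Wishart identity gives
$$u^\top(X^\top X)^{-1}u\overset d=u^\top\Sigma_{S_i}^{-1}u\big/\chi^2_{n-|S_i|+1}.$$
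All linear functionals of $e_i$ thus have the claimed law, and the Cramér–Wold theorem gives the representation.

Given $\tau_i$, for $j,l\in S_i$ we have
$$\operatorname{Cov}\big((\Sigma e_i)_j,e_{il}\big)=\tau_i^2\mathbf 1\{j=l\},\qquad \operatorname{Var}\big((\Sigma e_i)_j\big)=\tau_i^2\Sigma_{jj}.$$
Coordinates outside $S_i$ are constant. Joint Gaussianity gives the independence. ∎

### A.3 Proof of Theorem 3.3

Write $\nu=\mu+n\Lambda$.

**Lemma A.1.** *If $\mu\ge K\bar d$, there is an event $\mathcal E$ of probability at least $1-3/(mn)$ on which every $\hat G_j\succeq\nu I/(Kn)$ and $\|\hat A-A\|_F^2\le Kd\bar d/\nu$. Moreover, for every fixed $a$ and $j$,*
$$\mathbb E\big[\mathbf 1_{\mathcal E}(\hat f_j(a)-f_j(a))^2\big]\le K(1+\|a\|^2)/\nu.$$
*The same holds for any subgroup of agents, with $\mu,\Lambda$ computed within the subgroup and $m,\bar d$ unchanged.*

*Proof.* Generate the reports as in Lemma 3.2. The degrees of freedom lie in $[n/2,n]$. By chi-square tail bounds and $n\ge C\log m$, all $\tau_i^2$ lie in $[1/(2\kappa n),4/n]$ except with probability $1/(mn)$. Condition on such values.

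*The scatter matrices.* Fix $j$. Let $Z$ and $E$ have rows $\beta_{i,-j}$ and $e_{i,-j}$ for $i\in I_j$. Put
$$N=n^{-1}\operatorname{diag}(|I_j\cap I_l|)_{l\ne j},\qquad Y=EN^{-1/2}.$$
The covariance of $e_i$ is within a factor $K$ of $\operatorname{diag}(\mathbf 1_{S_i})/n$ in the semidefinite order. For a unit vector $u$, the entries of $Yu$ are therefore independent centered Gaussians. Their variances are at most $K/\mu$ and have sum in $[1/K,K]$.

Let $\Pi$ project onto the span of $\mathbf 1$ and the columns of $Z$. This projection is deterministic and has rank at most $d$. So $\|\Pi Yu\|^2$ is stochastically dominated by $(K/\mu)\chi_d^2$.

Fix a sufficiently small tolerance $\eta=c\kappa^{-C}$. By Bernstein's inequality and $\mu\ge Kd$,
$$\big|\|Yu\|^2-\mathbb E\|Yu\|^2\big|\le\eta\quad\text{and}\quad\|\Pi Yu\|^2\le\eta$$
except with probability $3e^{-\mu/K}$. Take a union bound over a $1/4$-net of size $9^d$. Except with probability $1/(dmn)$, both bounds then hold for all unit $u$ with $2\eta$ in place of $\eta$. Hence
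$$E^\top E\preceq KN,\qquad E^\top(I-\Pi)E\succeq N/K.$$
The centering projection dominates $I-\Pi$, and $(I-\Pi)Z=0$. It follows that $\hat G_j\succeq N/K$. Also $G_j\preceq2\hat G_j+2E^\top E\preceq K\hat G_j$. Together these give
$$\lambda_{\min}(\hat G_j)\ge\nu/(Kn).\tag{5}$$

*The fitted functions.* Event (5) depends only on the regressors in the $j$th regression. Given these regressors, Lemma 3.2 says that the $\varepsilon_{ij}$, $i\in I_j$, are independent centered Gaussians with variances at most $K/n$. By (3), on event (5) the conditional variance of $\hat f_j(a)-f_j(a)$ is at most
$$\frac Kn\Big(\frac1{|I_j|}+(a_{-j}-\bar z_j)^\top\hat G_j^{-1}(a_{-j}-\bar z_j)\Big)\le\frac{K(1+\|a\|^2+\|\bar z_j\|^2)}{\nu}.$$
Here we used $\nu\le2\kappa n|I_j|$. Since $\mathbb E\|\bar z_j\|^2\le K$, the second-moment bound follows.

Likewise, row $j$ of $\hat A-A$ is conditionally centered Gaussian with covariance at most $(K/\nu)I$. Its squared norm is at most $K\bar d/\nu$ except with probability $1/(dmn)$. Let $\mathcal E$ be the intersection of all these events over $j$. ∎

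*Proof of (i).* The smallest singular value of $A_S=D_S^{-1}\Sigma_S$ is at least $1/\kappa$. Since $\nu\ge Kd\bar d$, we have $\|\hat A_S^{-1}\|\le2\kappa$ on $\mathcal E$. By (4) and Lemma A.1, this event contributes at most $K|S|/\nu$ to the risk. Its complement contributes at most $12\kappa/(mn)\le K/\nu$.

*Proof of (ii).* Assign the agents to groups uniformly at random. By Chernoff bounds, every group has coverage at least $\mu'=\mu/(2T)\ge K\bar d$, except with probability $Td^2e^{-\mu/(8T)}<1/2$. Fix such a division, and let $\mathcal E_t$ be the event of Lemma A.1 for group $t$.

The matrix $A$ is self-adjoint for the norm $\|a\|_D^2=a^\top Da$, with spectrum in $[1/\kappa,\kappa]$. The iteration satisfies
$$a_t-\theta=(I-A/\kappa)(a_{t-1}-\theta)+\kappa^{-1}(\hat f^{(t)}-f)(a_{t-1}).$$
Let $r_t^2=\mathbb E[\mathbf 1_{\mathcal E_1\cap\dots\cap\mathcal E_t}\|a_t-\theta\|_D^2]$. Group $t$ is independent of the earlier groups, so Lemma A.1 gives
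$$r_t\le(1-\kappa^{-2})r_{t-1}+K\sqrt{d/\mu'}\,(1+r_{t-1})\le\big(1-\tfrac12\kappa^{-2}\big)r_{t-1}+K\sqrt{d/\mu'}.$$
Hence $r_T\le\sqrt\kappa/m+K\sqrt{d/\mu'}$. The failure events contribute at most $12\kappa T/(mn)$ to the risk. Both contributions are at most $Kd\log m/\mu$. ∎

### A.4 Proof of Theorem 3.4

We combine a path expansion of the kind used in [8] with Chebyshev approximation as in [6]. The following lemma rules out cancellation between paths.

**Lemma A.2.** *Let $0\prec\Gamma\preceq I$ have dimension at most $d$, let $\|u\|,\|h\|\le1$, and let $\gamma\in\mathbb R$. Suppose that*
$$|\gamma-u_J^\top\Gamma_J^{-1}h_J|\le\delta\quad\text{for all }|J|\le r,$$
*including $J=\emptyset$. Put $M=4(r+2)^2$. Then $|u^\top\Gamma^sh|\le2(dM)^r\delta$ for $0\le s<r$.*

*Proof.* A path is a sequence $\pi=(l_1,\dots,l_t)$ of distinct indices. Its weight is
$$w(\pi)=u_{l_1}\Gamma_{l_1l_2}\cdots\Gamma_{l_{t-1}l_t}h_{l_t},\qquad w(\emptyset)=\gamma.$$
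Expanding the determinant of $\begin{pmatrix}\gamma&u_J^\top\\h_J&\Gamma_J\end{pmatrix}$ according to the cycle through its first index gives
$$\det(\Gamma_J)\,(\gamma-u_J^\top\Gamma_J^{-1}h_J)=\sum_{\pi\text{ in }J}(-1)^{|\pi|}w(\pi)\det\Gamma_{J\setminus\pi}.\tag{6}$$
All principal minors of $\Gamma$ lie in $(0,1]$.

Choose $\pi^*$ to maximize $|w(\pi)|M^{-|\pi|}$ over $|\pi|\le r$. We claim that $|w(\pi^*)|\le2\delta$. This is clear if $\pi^*$ is empty or has weight zero.

Otherwise, number its vertices $1,\dots,t$, and add a source $0$ for $u$ and a sink $t+1$ for $h$. Call an edge between nonconsecutive vertices a chord. Replacing a segment of $\pi^*$ by a chord gives a shorter path. By maximality, the absolute weight of a chord is at most $M^{-1}$ times that of the segment it spans.

Every path from source to sink crosses each gap between consecutive vertices, and the edges of $\pi^*$ have absolute weight at most one. A path on these vertices with $p$ chords therefore has absolute weight at most $M^{-p}|w(\pi^*)|$. Such a path is determined by its ordered list of directed chords, so there are at most $(r+2)^{2p}$ of them. The only path without chords is $\pi^*$. Taking $J$ to be the vertex set of $\pi^*$ in (6),
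$$\delta\ge|w(\pi^*)|\Big(1-\sum_{p\ge1}4^{-p}\Big),$$
which proves the claim.

Every path with at most $r$ vertices now has $|w(\pi)|\le2M^r\delta$. The quantity $u^\top\Gamma^sh$ is a sum over at most $d^{s+1}$ walks. Erasing the loops of a walk gives a path and cannot decrease the absolute weight. ∎

*Proof of Theorem 3.4(i).* The true pair $(\Sigma,b)$ is feasible. Given any solution, set
$$\rho_j=\Sigma'_{jj}/\Sigma_{jj},\qquad U=\Sigma'-\operatorname{diag}(\rho)\Sigma,\qquad\gamma=b'-\operatorname{diag}(\rho)b.$$
Then $U$ has zero diagonal and $\|U\|\le2\kappa$. By (1), for $j\in S$ and $|S|\le k$,
$$|(U\beta_S-\gamma)_j|=|(\Sigma'\beta_S-b')_j|\le2\delta.$$
Also $U\theta-\gamma=\Sigma'\theta-b'$. Since $\|(\Sigma')^{-1}\|\le\kappa$, it suffices to bound $\|U\theta-\gamma\|$.

Fix $j$. Let $u$ be row $j$ of $U$ with its $j$th entry deleted. Let $\Gamma$ be the Schur complement of $\Sigma_{jj}$ in $\Sigma$, and put $h=\Gamma\theta_{-j}$. Then $I/\kappa\preceq\Gamma\preceq I$ and $\|h\|\le1$. Eliminating coordinate $j$ from the normal equations shows that $\beta_{J\cup\{j\}}$ equals $\Gamma_J^{-1}h_J$ on $J$. So Lemma A.2 applies to $(u,\gamma_j)/(2\kappa)$ with $r=k-1$.

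Let $\mathsf T_r$ be the Chebyshev polynomial of the first kind, and define
$$\ell(z)=\frac{1+\kappa^{-1}-2z}{1-\kappa^{-1}},\qquad R(z)=\frac{\mathsf T_r(\ell(z))}{\mathsf T_r(\ell(0))}=1-zP(z).$$
We have $\mathsf T_r(\ell(0))\ge q^{-r}/2$. The polynomial $P$ has degree $r-1$, and its coefficients have absolute sum at most $C^r$. Since $\theta_{-j}=R(\Gamma)\theta_{-j}+P(\Gamma)h$ and $|\gamma_j|\le2\delta$, the lemma gives
$$\big|(U\theta-\gamma)_j-u^\top R(\Gamma)\theta_{-j}\big|\le K(Cdk^2)^r\delta.\tag{7}$$

It remains to sum over $j$ without losing a factor of the dimension. Let $\mathbf e_j$ be the $j$th basis vector, and put
$$\Sigma^{(j)}=\Sigma-\Sigma\mathbf e_j\mathbf e_j^\top\Sigma/\Sigma_{jj}+\mathbf e_j\mathbf e_j^\top.$$
This matrix is $\Gamma\oplus1$. Therefore
$$u^\top R(\Gamma)\theta_{-j}=(UR(\Sigma)\theta)_j+\big(U[R(\Sigma^{(j)})-R(\Sigma)]\theta\big)_j.\tag{8}$$
The first terms in (8) form a vector of norm at most $Kq^r$.

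For the second terms, the Chebyshev recurrence gives, for square matrices $X,Y$,
$$\mathsf T_r(X)-\mathsf T_r(Y)=\sum_{s=0}^{r-1}\alpha_s\,\mathsf U_{r-1-s}(X)(X-Y)\mathsf T_s(Y).$$
Here $\alpha_0=1$, $\alpha_s=2$ for $s\ge1$, and the polynomials of the second kind satisfy $|\mathsf U_s|\le s+1$ on $[-1,1]$. Take $X=\ell(\Sigma^{(j)})$ and $Y=\ell(\Sigma)$. For every vector $z$,
$$\Big(\sum_j\|(\Sigma^{(j)}-\Sigma)z\|^2\Big)^{1/2}\le\kappa\|\Sigma z\|+\|z\|\le2\kappa\|z\|.$$
The vectors $z=\mathsf T_s(Y)\theta$ do not depend on $j$ and have norm at most $\sqrt\kappa$. So the second terms in (8) form a vector of norm at most $Kr^2q^r$. Combining this with (7), and using $q\ge1/6$, proves (i).

*Proof of (ii).* On the first $k+1$ coordinates, let $\Sigma$ be tridiagonal with diagonal $(1+\kappa^{-1})/2$ and off-diagonal $-\omega$, where $\omega=(1-\kappa^{-1})/4$. Let it be the identity on the remaining coordinates, and let $b=\kappa^{-1/2}\mathbf e_1$. This instance satisfies the constraints. Obtain the second instance by negating feature $k+1$.

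A set with $|S|\le k$ omits one of the first $k+1$ features. This breaks the chain from feature $1$, so $(\beta_S)_{k+1}=0$ and the two instances have the same $\beta_S$. On the other hand, the tridiagonal determinant formula gives
$$\theta_{k+1}=\frac{q^{-1}-q}{\omega\sqrt\kappa\,(q^{-k-2}-q^{k+2})}\ge\frac{4q^{k+1}}{\kappa},$$
using $1-q^2\ge\kappa^{-1/2}$. The full models differ by $2\theta_{k+1}\ge q^k/\kappa$. ∎

## B Proofs for Section 5

### B.1 A common reduction

Let $h=\lfloor d/(2L)\rfloor$. A random $L$-set lies in a given view with probability at most $(k/d)^L\le1/(md)$. By a union bound, there are $h$ disjoint $L$-sets, none contained in any view. Call them chains, and write their features as $x_{a,1},\dots,x_{a,L}$ for $a\in[h]$. Let $F$ be the set of remaining features, so that $|F|\ge d/2$.

We may take $\kappa=4(L+1)^2$, so that $K\le CL^C$. Put $\rho=\kappa^{-4}$. Given signs $s_{a,l}$ and a matrix $W\in\mathbb R^{F\times h}$ with $\|W\|\le\rho$, define $\Omega$ as follows.

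- Chain features have variance $1/4$. The response and the features in $F$ have variance $1/2$.
- $\operatorname{Cov}(y,x_{a,1})=\rho s_{a,1}/\sqrt h$.
- $\operatorname{Cov}(x_{a,l-1},x_{a,l})=-s_{a,l}/8$ for $l\ge2$.
- $\operatorname{Cov}(x_j,x_{a,L})=W_{ja}$ for $j\in F$.

All other covariances vanish. Without $W$ and the covariances with $y$, the spectrum lies in $[2/\kappa,1/2]$. Those entries form a perturbation of norm at most $2\rho$, so the law is in $\mathcal G_\kappa$.

Let $v_a=h^{-1/2}\prod_ls_{a,l}$. We also regard $v$ as a unit vector in $\mathbb R^d$ supported on the chain ends. At $W=0$, inverting the tridiagonal blocks gives $v^\top\theta=8\rho/(L+1)$ and $\theta_F=0$. Any admissible $W$ moves $\theta$ by at most $\kappa^2\rho^2$.

For $j\in F$, let $\partial_j$ differentiate with respect to $W$ in the direction $\mathbf e_jv^\top$. Differentiating $\Sigma\theta=b$ and using $(\Sigma^{-1})_{jj}\ge1$ yields
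$$-\sum_{j\in F}\partial_j\theta_j=(v^\top\theta)\sum_{j\in F}(\Sigma^{-1})_{jj}+\sum_{j\in F}(\Sigma^{-1}v)_j\theta_j\ge\frac d2\Big(\frac{8\rho}{L+1}-\kappa^2\rho^2\Big)-\kappa^3\rho^2\ge\frac{d\rho}{L}.\tag{9}$$

Draw the signs uniformly. Independently, draw $W$ from the density $\pi\propto\varphi\psi^2$. Here $\varphi$ is the density of independent $\mathsf N(0,\rho^2/(64d))$ entries, and
$$\psi(W)=\min\{1,(2-2\|W\|/\rho)_+\}.$$
Under $\varphi$ we have $\mathbb E\|W\|\le\rho/4$, so $\int\varphi\psi^2\ge1/2$. Since $\psi$ is $2/\rho$-Lipschitz, the Fisher information of $\pi$ in any unit direction is at most $Cd/\rho^2$.

Let $\mathcal J_i$ be the Fisher information about $W$ in the message of agent $i$, viewed as a quadratic form. The agent misses a feature of each chain, so its distribution does not involve at least one sign from each chain. Given $W$ and the signs that it does involve, $\mathbb E vv^\top=I/h$. Hence
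$$\mathbb E\sum_{j\in F}\mathcal J_i(\mathbf e_jv^\top)=\mathbb E\operatorname{tr}\mathcal J_i/h.$$

We may assume that $\hat\theta$ is bounded and condition on any shared randomness. Let $p$ be the likelihood of all the messages. Integration by parts in $W$ gives
$$\mathbb E\sum_{j\in F}(\hat\theta_j-\theta_j)\,\partial_j\log(\pi p)=\mathbb E\sum_{j\in F}\partial_j\theta_j.$$
Given the parameters, the agents' scores are independent and centered. So Cauchy–Schwarz and (9) give
$$\Big(\frac{d\rho}L\Big)^2\le\mathbb E\|\hat\theta-\theta\|^2\Big(\frac{Cd^2}{\rho^2}+\frac1h\sum_i\mathbb E\operatorname{tr}\mathcal J_i\Big).$$
Since $h\ge d/(4L)$, a uniform bound $\operatorname{tr}\mathcal J_i\le K\mathcal I$ implies
$$\sup_{\mathcal G_\kappa}\mathbb E\|\hat\theta-\theta\|^2\ge\frac c{L^C}\min\Big\{1,\frac{d^3}{m\mathcal I}\Big\}.\tag{10}$$

### B.2 Proof of Theorem 5.1

Within a view, only initial segments of chains are connected to $y$ through nonzero covariances, and none of them reaches a chain end. So $\beta_i$ and $R_i$ do not depend on $W$.

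In the representation of Lemma 3.2, revealing $\tau_i$ can only increase the Fisher information, and the law of $\tau_i$ is free of $W$. Given $\tau_i$, the report is $\mathsf N(\beta_i,\tau_i^2\Sigma_{S_i}^{-1})$. Its information about one entry of $W$ is
$$\tfrac12\operatorname{tr}\big[(\Sigma_{S_i}^{-1}\,\partial\Sigma_{S_i}/\partial W_{ja})^2\big]\le\kappa^2.$$
This is zero unless the agent sees both corresponding features. Thus (10) holds with $\mathcal I=k^2$. ∎

### B.3 Proof of Theorem 5.2

Let $\Omega_i$ be the covariance of $(x_{S_i},y)$, and let $X$ be the agent's data matrix whitened by $\Omega_i$. Its entries are independent standard normals. The score of the raw data with respect to $\Omega_i$ is
$$\tfrac12\Omega_i^{-1/2}(X^\top X-nI)\Omega_i^{-1/2}.$$
The score of a message $z$ is the conditional expectation of this matrix. With $V_z=\mathbb E[X^\top X\mid z]/n$, we obtain
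$$\operatorname{tr}\mathcal J_i\le Kn^2\,\mathbb E\|V_z-I\|_F^2.$$
Jensen's inequality bounds the right side by $Knk^2$.

For the bound in terms of $B$, let $p_z$ be the probability of $z$. The law of $X$ given $z$ has relative entropy at most $\log(1/p_z)$ with respect to the standard normal law. Gaussians maximize entropy for given second moments, so the eigenvalues $\lambda_l$ of $V_z$ satisfy
$$\frac n2\sum_l(\lambda_l-1-\log\lambda_l)\le\log(1/p_z).$$
The inequality $(\lambda-1)^2\le2\max\{1,\lambda\}(\lambda-1-\log\lambda)$ then gives
$$\|V_z-I\|_F^2\le\frac4n\max\{1,\|V_z\|\}\log(1/p_z).$$
Since $n\ge k$, we have $\mathbb E\|V_z\|^2\le\mathbb E\|X^\top X/n\|^2\le C$. There are at most $2^B$ messages, so $\mathbb P(\log(1/p_z)>B\log2+t)\le e^{-t}$ and $\mathbb E\log^2(1/p_z)\le CB^2$. Cauchy–Schwarz gives $\operatorname{tr}\mathcal J_i\le KnB$. Thus (10) holds with $\mathcal I=n\min\{B,k^2\}$. ∎

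### B.4 Proof of Corollary 5.3

For balanced views, $d^3/(mk^2)\asymp d/\mu$. The first claim follows from Theorems 3.3(ii) and 5.1.

On the events of Lemma A.1, every $\hat G_j^{-1}$ has norm at most $Kn$. Except with probability $1/(mn)$, all reports have norm polynomial in $\kappa mn$. Rounding each coefficient to $C\log(\kappa mn)$ bits therefore perturbs the coefficients of each fitted map $\hat f^{(t)}$ by at most $(\kappa mn)^{-C'}$, where $C'$ can be made as large as we like. This does not affect the recursion in the proof of Theorem 3.3(ii). So split MERGE is a protocol with $B=O(k\log(\kappa mn))$.

The second claim follows by substituting this $B$ and $n=O(k+\log m)$ in Theorem 5.2. The third follows by comparing Theorem 5.2 with $d/(n\mu)\asymp d^3/(mnk^2)$. ∎
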